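\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hp}{\widehat\varphi}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}

\title{A Short Proof of Efficiency for\\ Prediction-Powered Causal Inference}
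\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short, self-contained proof of the main theorem of \citet{Kato2026}: given a labeled sample and an independent unlabeled sample, two debiased estimators of a linear regression functional are asymptotically linear, regular, and efficient. Double robustness, used once at the true law and once at a perturbed law, gives an exact formula for the increment of the parameter, so the regression function is never differentiated. One Cauchy--Schwarz inequality then serves for both the lower bound and regularity. We need no local asymptotic normality, convolution theorem, Le Cam lemma, or prior distribution. We also replace an invalid step in the analysis of the targeted estimator, and we spell out two implicit conditions without which the theorem is false.
\end{abstract}

\section{Introduction}
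This study revisits efficient estimation when outcomes are recorded in only one of two samples. The target is the average of a linear functional of a regression function, such as an average treatment effect or an average derivative. \citet{Kato2026} calls this problem prediction-powered causal inference (PPCI) and proposes two debiased machine learning (DML) estimators, one based on an estimating equation (EE) and one on targeted maximum likelihood (TMLE).

The main result of that paper, Theorem~4.2, says that both estimators are asymptotically linear and normal, are regular, and have the smallest asymptotic variance among regular estimators. It rests on the efficient influence function and the variance bound in its Theorems~3.1 and~3.2. We prove all three results, using only basic integration theory, Chebyshev's inequality, and L\'evy's continuity theorem.

\subsection{Contribution}
The expansion of the EE estimator is already short in the literature, and we keep the standard argument. We simplify the three steps that turn this expansion into an efficiency theorem, and we repair the step from EE to TMLE.

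\paragraph{Efficient influence function.}
Let $M_t$ be a path of laws, and let $\varphi_t$ be the debiased moment function with the \emph{perturbed} regression function and the \emph{unperturbed} Riesz representer. The parameter satisfies
\[
\theta_t-\theta_0=\int\varphi_t\,\rmd(M_t-M_0)
\]
exactly. There is no score to decompose, no nuisance derivative, and no remainder to bound.

\paragraph{Efficiency bound and regularity.}
Lemma~\ref{lem:compare} bounds the difference between the expectations of a statistic along two paths by the distance between their scores. Comparing a path with the constant path gives the variance bound. Comparing it with a linear tilt gives regularity, which \citet{Kato2026} asserts without a separate argument.

\paragraph{Targeted estimator.}
The original proof uses the claim that the numerator of the TMLE fluctuation is $O_p(N^{-1/2})$. This fails for slowly converging regression estimators. We show instead that the assumed $o_p(1)$ calibration error automatically inherits the rate of the representer estimator, which suffices.

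\paragraph{Assumptions.}
We do not strengthen the nuisance rates, and we assume no bounded outcome, bounded representer, or mean-square continuity of the functional. Two conditions must be made explicit. One is consistency of the plug-in term, which the original proof invokes but the statement omits. The other is that the ``score components'' whose moments are assumed bounded include, for TMLE, those of the targeting step. Proposition~\ref{prop:counter} shows that the theorem is false if either is dropped. We also define regular submodels, which the original leaves informal.

\subsection{Related Work}
The product form of the bias is due to earlier work; see \citet{CNS2022} and \citet{RSR2021}. Our Appendix~\ref{app:ee} is the cross-fitting argument of \citet{DML2018}. The closest precursor for two samples is \citet{CNNSS2023}, who prove the EE expansion under mean-square continuity, a bounded representer, and a bounded conditional variance. Semi-supervised efficiency bounds with a common regressor law appear in \citet{XWS2025} and \citet{LL2026}.

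A common short derivation of an influence function uses a von Mises expansion and checks that its remainder has derivative zero \citep{Kennedy2022}. Our increment formula is a rearrangement of that expansion in which the remainder vanishes. \citet{CKB2026} derive pathwise differentiability from Neyman orthogonality for general moment functions. They assume differentiability of the target and the nuisance along a dense class of paths, together with a Hellinger--Lipschitz condition. Exact double robustness lets us avoid these requirements.

The usual route from an influence function to efficiency goes through local asymptotic normality, the convolution theorem, and Le Cam's lemmas \citep[Chapters~6--8 and~25]{vdV1998}; \citet{MW2000} treat non-identically distributed data. \citet{GL1995} give a more elementary bound for regular estimators by truncation and the van Trees inequality, which needs a prior and smoothness on an interval of parameters. Minimax versions are in \citet{GS2024} and \citet{TK2024}. We borrow the truncation, but we use only two laws and differentiability at one point.

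Our tools are classical. Lemma~\ref{lem:compare} is the Hellinger analogue of the inequality of \citet{CR1951}. That analogue, and the differentiation of expectations through root densities, go back to \citet{Pitman1979}, \citet{IH1981}, and \citet{SW1983}. Comparison of paths with nearby scores is used by \citet{LC2024} and \citet{CKB2026} to extend derivative formulas; we use it to extend a limit law. Our contribution is the arrangement of these tools into a complete proof, together with the TMLE repair.

\section{Setup}
\subsection{Observations}
We observe $n=\rho N$ independent copies of $W=(X,Y)\sim P_0$ and, independently, $N-n$ independent copies of $\widetilde X\sim Q_0$. The proportion $\rho\in(0,1)$ stays fixed as $N\to\infty$. We write $Pf=\int f\,\rmd P$, and $\|\cdot\|_P$ for the norm of $L^2(P_0)$.

\subsection{Parameter of Interest}
Let $\gamma_0(x)=\E[Y\mid X=x]$. For a known $\kappa\in(0,1)$ and a known map $\gamma\mapsto m(\gamma)=m(\cdot,\gamma)$, the target is
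\[
\theta_0=V_0\,m(\gamma_0),\qquad V_0=\kappa P_{0X}+(1-\kappa)Q_0,
\]
where $P_{0X}$ is the law of $X$. The following condition, Assumption~3.1 of \citet{Kato2026}, is in force throughout.

\begin{assumption}[Regularity]\label{ass:model}
The function $\gamma_0$ lies in a linear space $\Gamma\subseteq L^2(P_{0X})$, and $m\colon\Gamma\to L^1(V_0)$ is linear. There is a Riesz representer $\alpha_0\in\overline\Gamma$ with
\[
V_0\,m(\gamma)=P_0[\alpha_0\gamma]\qquad\text{for all }\gamma\in\Gamma.
\]
The ratio $\rmd V_0/\rmd P_{0X}$ exists and is bounded. Moreover, $Y-\gamma_0$ and $\alpha_0(Y-\gamma_0)$ lie in $L^2(P_0)$, and $m(\gamma_0)\in L^2(V_0)$.
\end{assumption}

\paragraph{Notation.}
We treat both strata at once. Regard the observations $O_1,\dots,O_N$ as points of the disjoint union of the two sample spaces. They are independent, and their average law is $M_0=\rho P_0+(1-\rho)Q_0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(M_0)$, and let $\calT$ be the subspace of functions with mean zero in each stratum. Bounded functions are dense in $\calT$, by truncation and recentering. Define
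\[
\varphi_{\gamma,\alpha}=
\begin{cases}
\{\alpha(Y-\gamma)+\kappa\,m(\gamma)\}/\rho&\text{on the labeled stratum},\\
(1-\kappa)\,m(\gamma)/(1-\rho)&\text{on the unlabeled stratum}.
\end{cases}
\]
For any pair $(P,Q)$, with $M$ and $V$ formed like $M_0$ and $V_0$, we have
\begin{equation}\label{eq:mean}
M\varphi_{\gamma,\alpha}=P[\alpha(Y-\gamma)]+V\,m(\gamma)
\end{equation}
whenever the integrals exist. At the true law, the right side is $P_0[\alpha(\gamma_0-\gamma)]+P_0[\alpha_0\gamma]$. Hence, for $\gamma\in\Gamma$ and $\alpha\in L^2(P_{0X})$,
\begin{equation}\label{eq:product}
M_0\varphi_{\gamma,\alpha}=\theta_0-P_0[(\alpha-\alpha_0)(\gamma-\gamma_0)].
\end{equation}

\section{Efficiency Bound and Efficient Influence Function}\label{sec:eff}
\subsection{Submodels}
A \emph{path} with score $s\in\calT$ is a family $(P_t,Q_t)$ through $(P_0,Q_0)$ whose pooled laws $M_t$ have densities $p_t$, with respect to some $\sigma$-finite $\mu$, such that
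\begin{equation}\label{eq:dqm}
\frac{\sqrt{p_t}-\sqrt{p_0}}{t}\to\frac12s\sqrt{p_0}\quad\text{in }L^2(\mu)\qquad(t\to0).
\end{equation}
This is differentiability in quadratic mean in each stratum. For $h\in\mathbb R$, let $F_{N,h}$ be the law of the whole sample at $t=h/\sqrt N$.

A path is a \emph{regular submodel} if its regression function $\gamma_t$ lies in $\Gamma$, its parameter $\theta_t=V_t\,m(\gamma_t)$ is finite, and $\varphi_t\coloneqq\varphi_{\gamma_t,\alpha_0}$ satisfies
\begin{equation}\label{eq:reg}
\varphi_t\to\varphi_0\text{ in $M_0$-probability},\qquad (M_t+M_0)\varphi_t^2=O(1)\qquad(t\to0).
\end{equation}
Condition~\eqref{eq:reg} replaces the differentiability of $\gamma_t$ and the differentiation under integral signs that \citet{Kato2026} takes for granted. Some such condition is needed even for $m(\gamma)=\gamma$: adding $t^{-4}$ to $Y$ with probability $t^4$ gives score zero and $\theta_t=\theta_0+1$.

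The model in \citet{Kato2026} is nonparametric, in the sense that every direction in $\calT$ is available. We need only density, so we fix any family $\calS$ of regular submodels whose scores are dense in $\calT$.

\begin{remark}[An explicit family]
Suppose that every bounded measurable $f$ lies in $\Gamma$ and has $m(f)\in L^2(V_0)$, as for the average treatment effect with unrestricted regressions. For bounded $s\in\calT$, put $a=\E[s(W)\mid X]$ and $b=(s-a)1\{\Var(Y\mid X)\le C\}$. Take $\rmd P_t=(1+ta)(1+tb)\,\rmd P_0$ and $\rmd Q_t=(1+ts)\,\rmd Q_0$. Then $\gamma_t-\gamma_0$ is $t$ times the bounded function $\E[(Y-\gamma_0)b\mid X]$, so \eqref{eq:reg} holds. The score tends to $s$ as $C\to\infty$.
\end{remark}

\subsection{Efficient Influence Function}
Let $\psi\in\calT$ be $\varphi_0$ centered within each stratum. It equals $\psi_{\mathrm L}/\rho$ on the labeled stratum and $\psi_{\mathrm U}/(1-\rho)$ on the unlabeled stratum, where
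\[
\psi_{\mathrm L}=\alpha_0(Y-\gamma_0)+\kappa\{m(\gamma_0)-P_0m(\gamma_0)\},\qquad
\psi_{\mathrm U}=(1-\kappa)\{m(\gamma_0)-Q_0m(\gamma_0)\}.
\]
The proofs of the next two theorems are in Appendix~\ref{app:eff}.

\begin{theorem}[Efficient influence function]\label{thm:eif}
Along every regular submodel with score $s$,
\[
\frac{\rmd\theta_t}{\rmd t}\Big|_{t=0}=\langle\psi,s\rangle=P_0[\psi_{\mathrm L}s]+Q_0[\psi_{\mathrm U}s].
\]
No other element of $\calT$ represents these derivatives on $\calS$. Thus $(\psi_{\mathrm L},\psi_{\mathrm U})$ is the pair of efficient influence functions.
\end{theorem}

\subsection{Efficiency Bound}
An estimator $T_N$ is \emph{regular}, with limit $Z$, if $\sqrt N(T_N-\theta_{h/\sqrt N})\xrightarrow{d}Z$ under $F_{N,h}$ for every submodel in $\calS$ and every $h\in\mathbb R$.

\begin{theorem}[Efficiency bound]\label{thm:bound}
The limit of any regular estimator has variance, possibly infinite, at least
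\[
\Sigma\coloneqq\|\psi\|^2
=\frac{P_0[\alpha_0^2\Var(Y\mid X)]}{\rho}
+\frac{\kappa^2}{\rho}\Var_{P_0}m(\gamma_0)
+\frac{(1-\kappa)^2}{1-\rho}\Var_{Q_0}m(\gamma_0).
\]
\end{theorem}

\subsection{Asymptotically Efficient Estimators}
We recall the estimators of \citet{Kato2026}. Divide the data into a fixed number $K$ of folds, the $k$th containing the same fraction $w_k=1/K+o(1)$ of each stratum. Under cross-fitting, the estimates $\hg$ and $\ha$ used on a fold are trained on the other folds. Without cross-fitting, $K=1$ and they are trained on the full sample.

Suppressing the fold index, let $\bbP$, $\bbV$, and $\bbM$ be the empirical versions of $P_0$, $V_0$, and $M_0$ on a fold. Put
\[
\hp=\varphi_{\hg,\ha},\qquad A=\bbP[\ha(Y-\hg)],\qquad D=\bbV\ha^2,\qquad L=\bbV m(\ha).
\]
The EE and TMLE estimators are the averages over folds, with weights $w_k$, of
\[
\bbM\hp=\bbV m(\hg)+A
\qquad\text{and}\qquad
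\bbV m\Big(\hg+\frac AD\,\ha\Big)=\bbV m(\hg)+\frac{AL}{D},
\]
respectively.

\section{Theoretical Properties}\label{sec:theory}
\subsection{Asymptotic Properties}
The following conditions apply to each fold. Write $e_\gamma=\|\hg-\gamma_0\|_P$ and $e_\alpha=\|\ha-\alpha_0\|_P$.

\begin{assumption}[Nuisance estimators]\label{ass:nuis}
We have $\hg\in\Gamma$, $\ha\in L^2(P_{0X})$, and the following.
\begin{enumerate}[label=(\roman*)]
\item $e_\gamma=o_p(1)$, $e_\alpha=o_p(1)$, and $e_\gamma e_\alpha=o_p(N^{-1/2})$.
\item $P_0|\ha(Y-\hg)|^{2+\delta}+V_0|m(\hg)|^{2+\delta}=O_p(1)$ for some $\delta>0$.
\item Either cross-fitting is used, or $(\bbM-M_0)(\hp-\varphi_0)=o_p(N^{-1/2})$.
\item $V_0\{|m(\hg)-m(\gamma_0)|>\eta\}=o_p(1)$ for every $\eta>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Targeting]\label{ass:tmle}
We have $\ha\in\Gamma$ and the following.
\begin{enumerate}[label=(\roman*)]
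\item $1/D=O_p(1)$ and $L-D=o_p(1)$.
\item Under cross-fitting, $V_0[\ha^4+m(\ha)^2]=O_p(1)$. Without cross-fitting, replacing $(\bbP,\bbV)$ by $(P_0,V_0)$ changes $A$, $D$, and $L$ by $O_p(N^{-1/2})$, as it does when their integrands lie in Donsker classes.
\end{enumerate}
\end{assumption}

The main theorem is proved in Appendix~\ref{app:theory}.

\begin{theorem}[Asymptotic linearity and efficiency]\label{thm:main}
Let $\widehat\theta$ be the EE estimator under Assumption~\ref{ass:nuis}, or the TMLE estimator under Assumptions~\ref{ass:nuis} and~\ref{ass:tmle}. Then
\begin{equation}\label{eq:al}
\widehat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi_{\mathrm L}(W_i)+\frac1{N-n}\sum_{j=1}^{N-n}\psi_{\mathrm U}(\widetilde X_j)+o_p(N^{-1/2}).
\end{equation}
Moreover, along every path with score $s$ and for every $h\in\mathbb R$,
\begin{equation}\label{eq:local}
\sqrt N(\widehat\theta-\theta_0)\xrightarrow{d}\calN\big(h\langle\psi,s\rangle,\Sigma\big)\qquad\text{under }F_{N,h}.
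\end{equation}
In particular, $\widehat\theta$ is regular with limit $\calN(0,\Sigma)$, and it attains the efficiency bound.
\end{theorem}

\subsection{Relation to the Original Assumptions}
Assumptions~\ref{ass:nuis}(i)--(iii) and~\ref{ass:tmle}(i) restate Assumptions~4.1--4.5 of \citet{Kato2026}. Assumption~\ref{ass:nuis}(iv) is weaker than the mean-square consistency of $m(\hg)$ used in Appendix~B.3 of that paper, which lists it only for the one-sample scenario. Assumption~\ref{ass:tmle}(ii) applies the original moment or Donsker condition to all components of the targeted score $\varphi_{\hg+\varepsilon\ha,\ha}$; these include $\ha^2$ and $m(\ha)$. Neither clarification can be omitted.

\begin{proposition}[Failure without the implicit conditions]\label{prop:counter}
There is a model with $\Sigma=2$ in which the cross-fitted EE estimator can have limit $\calN(0,5/2)$ if Assumption~\ref{ass:nuis}(iv) alone is dropped. The same holds for TMLE if Assumption~\ref{ass:tmle}(ii) alone is dropped. In this model, Assumptions~\ref{ass:nuis} and~\ref{ass:tmle} together do not imply $A=O_p(N^{-1/2})$.
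\end{proposition}

If one prefers to assume $A=O_p(N^{-1/2})$, as the original one-sample theorem does, then Assumption~\ref{ass:tmle}(ii) is unnecessary: the difference \eqref{eq:gap} between the estimators is immediately $o_p(N^{-1/2})$.

\section{Conclusion}
The two-sample efficiency theorem for DML-PPCI follows from the bias identity \eqref{eq:product} and one comparison inequality. The identity gives both the derivative of the parameter and the expansion of the estimator. The inequality gives both the lower bound and regularity. As in \citet{Kato2026}, efficiency here means minimal asymptotic variance among regular estimators. We have not addressed that paper's separate results on the one-sample scenario and on Riesz regression rates.

\appendix

\section{Proofs for Section~\ref{sec:eff}}\label{app:eff}
\subsection{Proof of Theorem~\ref{thm:eif}}
Since $\gamma_t$ is the regression function under $P_t$, \eqref{eq:mean} gives $M_t\varphi_t=\theta_t$. Since $\varphi_t$ uses the true representer, \eqref{eq:product} gives $M_0\varphi_t=\theta_0$. Subtracting,
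\[
\frac{\theta_t-\theta_0}{t}
=\int\frac{\sqrt{p_t}-\sqrt{p_0}}{t}\cdot\varphi_t\big(\sqrt{p_t}+\sqrt{p_0}\big)\,\rmd\mu .
\]
The first factor converges in $L^2(\mu)$ by \eqref{eq:dqm}, and the second is bounded in $L^2(\mu)$ by \eqref{eq:reg}. The integral is therefore $\langle s,g_t\rangle+o(1)$, where $g_t=\frac12\varphi_t(1+\sqrt{p_t/p_0})$.

By the same two conditions, $\|g_t\|=O(1)$ and $g_t\to\varphi_0$ in $M_0$-probability. The products $sg_t$ are uniformly integrable, because $M_0[|sg_t|1_B]\le\|s1_B\|\,\|g_t\|$ for every set $B$. Hence $\langle s,g_t\rangle\to\langle s,\varphi_0\rangle=\langle s,\psi\rangle$. Uniqueness holds because the scores are dense in $\calT$.\qed

\subsection{Proof of Theorem~\ref{thm:bound}}
\begin{lemma}[Comparison of two paths]\label{lem:compare}
Let $F$ and $F'$ be the sample laws at $t=h/\sqrt N$ along two paths with scores $s$ and $s'$. Uniformly over bounded complex statistics $g$,
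\[
|Fg-F'g|\le\Big(\frac{|h|}{2}\|s-s'\|+o(1)\Big)\Big(\sqrt{F|g|^2}+\sqrt{F'|g|^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $H$ denote the $L^2$ distance between root densities. Factor the difference of the densities as $(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$. Cauchy--Schwarz then gives the inequality with $H(F,F')$ as its first factor. The affinity $1-H^2/2=\int\sqrt{ff'}$ lies in $[0,1]$ and multiplies over independent observations, so $H^2$ is subadditive. Thus, by \eqref{eq:dqm},
\[
H^2(F,F')\le nH^2(P_t,P_t')+(N-n)H^2(Q_t,Q_t')=NH^2(M_t,M_t')\to\frac{h^2}{4}\|s-s'\|^2.\qedhere
\]
\end{proof}

Let $T_N$ be regular with limit $Z$. We may assume $\sigma^2=\Var Z<\infty$. Take a submodel in $\calS$ with score $s$, and put $d=\langle\psi,s\rangle$. By Theorem~\ref{thm:eif}, under $F_{N,h}$,
\[
\sqrt N(T_N-\theta_0)-\E Z\xrightarrow{d}Z-\E Z+hd .
\]
Let $g$ be the left side clipped to $[-C,C]$. Apply the lemma to this submodel and the constant path, whose score is zero. Letting $N\to\infty$ and then $C\to\infty$ gives
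\[
|hd|\le\frac{|h|}{2}\|s\|\Big(\sqrt{\sigma^2+h^2d^2}+\sigma\Big).
\]
Divide by $|h|$ and let $h\to0$ to get $|\langle\psi,s\rangle|\le\sigma\|s\|$. Letting $s\to\psi$ yields $\sigma^2\ge\|\psi\|^2$.

Finally, $\|\psi\|^2=P_0\psi_{\mathrm L}^2/\rho+Q_0\psi_{\mathrm U}^2/(1-\rho)$. This is the stated expression, since $\alpha_0(Y-\gamma_0)$ has conditional mean zero given $X$.\qed

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}
The two sums in \eqref{eq:al} together equal $N^{-1}\sum_i\psi(O_i)$, which is the weighted average of $\bbM\psi$ over folds. Since $K$ is fixed, it suffices to prove the expansion on one fold.

\subsection{Proof of Theorem~\ref{thm:main}: Expansion for EE}\label{app:ee}
The fold has labeled proportion $\rho$, so $(\bbM-M_0)\varphi_0=\bbM\psi$. By \eqref{eq:product},
\[
\bbM\hp-\theta_0=\bbM\psi+(\bbM-M_0)(\hp-\varphi_0)-P_0[(\ha-\alpha_0)(\hg-\gamma_0)].
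\]
The last term is at most $e_\alpha e_\gamma=o_p(N^{-1/2})$ in absolute value. Without cross-fitting, the middle term is $o_p(N^{-1/2})$ by assumption.

With cross-fitting, conditionally on the other folds, the middle term has mean zero and variance at most $\|\hp-\varphi_0\|^2/(w_kN)$. By Chebyshev's inequality, it suffices to show $\|\hp-\varphi_0\|=o_p(1)$. Fix $\eta>0$ and let $B=\{|\hp-\varphi_0|>\eta\}$. Sums and products preserve convergence in probability, so Assumption~\ref{ass:nuis}(i) and (iv) give $M_0(B)=o_p(1)$. Then
\[
\|\hp-\varphi_0\|\le\eta+\|\hp1_B\|+\|\varphi_01_B\|=\eta+o_p(1),
\]
by H\"older's inequality with Assumption~\ref{ass:nuis}(ii), and because $\varphi_0\in L^2(M_0)$. Since $\eta$ is arbitrary, \eqref{eq:al} follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Expansion for TMLE}
On a fold, the TMLE value minus the EE value is
\begin{equation}\label{eq:gap}
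A(L-D)/D.
\end{equation}
Each of $A$, $D$, and $L$ is within $O_p(N^{-1/2})$ of its population counterpart. This follows from conditional Chebyshev under cross-fitting, and is Assumption~\ref{ass:tmle}(ii) otherwise. By the Riesz identity, Cauchy--Schwarz, and the boundedness of $\rmd V_0/\rmd P_{0X}$,
\begin{align*}
A&=P_0[\ha(\gamma_0-\hg)]+O_p(N^{-1/2})=O_p(e_\gamma+N^{-1/2}),\\
L-D&=P_0[\alpha_0\ha]-V_0\ha^2+O_p(N^{-1/2})=c+O_p(e_\alpha+N^{-1/2}),
\end{align*}
where $c=P_0\alpha_0^2-V_0\alpha_0^2$ does not depend on $N$. The condition $L-D=o_p(1)$ forces $c=0$. Hence \eqref{eq:gap} is
\[
O_p\big((e_\gamma+N^{-1/2})(e_\alpha+N^{-1/2})\big)=o_p(N^{-1/2}),
\]
and \eqref{eq:al} carries over from EE.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Normality and Regularity}
Write $Z_N=\sqrt N(\widehat\theta-\theta_0)$. For bounded $b\in\calT$, the tilt $\rmd M_t'=(1+tb)\,\rmd M_0$ is a path with score $b$. Let $F'$ be its sample law at $t=h/\sqrt N$. Below, $\E$ denotes expectation under the true law.

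The likelihood ratio of $F'$ has second moment
\[
\prod_{j=1}^N\Big(1+\frac{h^2}{N}\E\,b(O_j)^2\Big)\le e^{h^2\|b\|^2}.
\]
By Cauchy--Schwarz, events whose true probability tends to zero also have $F'$-probability tending to zero. So $Z_N=N^{-1/2}\sum_j\psi(O_j)+o_p(1)$ under $F'$ as well.

Within each stratum, $b$ and $\psi$ have mean zero. For $u\in\mathbb R$, Taylor's formula and dominated convergence therefore give, in each stratum,
\[
\E\Big[\Big(1+\frac{hb}{\sqrt N}\Big)e^{\rmi u\psi/\sqrt N}\Big]
=1+\frac1N\E\Big[\rmi uh\,b\psi-\frac{u^2}{2}\psi^2\Big]+o(N^{-1}).
\]
Multiplying the $\rho N$ labeled factors and the $(1-\rho)N$ unlabeled factors shows that $F'e^{\rmi uZ_N}\to\exp(\rmi uh\langle\psi,b\rangle-u^2\Sigma/2)$.

Now take any path with score $s$. Lemma~\ref{lem:compare} with $g=e^{\rmi uZ_N}$ gives
\[
\limsup_{N\to\infty}\Big|F_{N,h}\,e^{\rmi uZ_N}-\exp\big(\rmi uh\langle\psi,b\rangle-u^2\Sigma/2\big)\Big|\le|h|\,\|s-b\|.
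\]
Letting $b\to s$ proves \eqref{eq:local}, by L\'evy's continuity theorem. On a regular submodel, Theorem~\ref{thm:eif} gives $\sqrt N(\theta_{h/\sqrt N}-\theta_0)\to h\langle\psi,s\rangle$. Hence $\widehat\theta$ is regular with limit $\calN(0,\Sigma)$, and it is efficient by Theorem~\ref{thm:bound}.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}
Let $X$, $Y$, and $\widetilde X$ be independent standard normal variables, and let $\kappa=\rho=1/2$. Let $\Gamma$ consist of the continuously differentiable functions with bounded derivative, and take $m(\gamma)=\gamma'$. Then $\gamma_0=0$ and $\theta_0=0$. Integration by parts gives $\alpha_0(x)=x$, so $\Sigma=2$. Listing all regressors as $X_1,\dots,X_N$, with the labeled ones first, put
\[
S_N=\frac{\sqrt N}{n}\sum_{i=1}^nX_iY_i,\qquad G_N=\frac1{\sqrt N}\sum_{i=1}^N\cos(NX_i).
\]
The variable $\cos(NX)$ is bounded, has mean $e^{-N^2/2}$, and has variance tending to $1/2$. Thus $G_N\xrightarrow{d}\calN(0,1/2)$. Given the regressors, $S_N$ is centered normal with variance tending to $2$ in probability. Hence $S_N\pm G_N\xrightarrow{d}\calN(0,5/2)$. The nuisance estimates below are deterministic, so they qualify as cross-fitted.

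For EE, take $\hg(x)=N^{-1}\sin(Nx)$ and $\ha=\alpha_0$. Assumption~\ref{ass:nuis}(i)--(iii) hold, and $\sqrt N\,\widehat\theta=S_N+G_N+o_p(1)$.

For TMLE, take $\hg(x)=N^{-1/4}x$ and $\ha(x)=x+N^{-3/4}\sin(Nx)$. Assumption~\ref{ass:nuis} holds, and on each fold
\[
A=-N^{-1/4}+O_p(N^{-1/2}),\qquad D=1+O_p(N^{-1/2}),\qquad L=1+N^{1/4}\,\bbV\cos(NX).
\]
Since $\bbV\cos(NX)=O_p(N^{-1/2})$, Assumption~\ref{ass:tmle}(i) holds. However, \eqref{eq:gap} equals $-\bbV\cos(NX)+o_p(N^{-1/2})$, so $\sqrt N\,\widehat\theta=S_N-G_N+o_p(1)$.

Finally, take $\hg(x)=N^{-1/4}x$ and $\ha=\alpha_0$. Both assumptions hold in full, while $N^{1/4}A\to-1$ in probability.\qed

\end{document}
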